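# Semidefinite Bounds for Chromosome Selection: Exact Limits under an Isotropic Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In genomic block selection, one of $C$ copies is chosen for each of $M$ blocks so as to minimize a loss over $T$ traits. For the stabilizing (quadratic) loss, Zuk proposed a semidefinite program (SDP) whose value certifies how far a selection is from optimal. We determine the limiting value of this certificate for independent isotropic Gaussian scores, with $C$ fixed, $M\to\infty$ and $T/M\to\delta\in(0,\infty)$. The limit is a variational formula, a version of Gordon's auxiliary problem with unbounded rank. It holds for every Shor-type relaxation that places the same compact convex constraint on each block.

For $C=2$ the formula reduces to a minimization over one scalar function and has two phase transitions. Up to errors $o(T)$, the SDP bound is zero for $\delta\le\delta_1\approx0.337$, coincides with the elementary simplex relaxation for $\delta\le\delta_2\approx1.125$, and exceeds it for $\delta>\delta_2$. Adding one valid constraint per block makes it exceed the simplex bound for every $\delta\ge\delta_1$. For every $C\ge2$ and every $\delta$, Zuk's bound falls short of the true optimum by an amount linear in $T$, with probability tending to one.

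**Keywords and phrases** genomic block selection, semidefinite programming, phase transitions, Gaussian comparison, approximate message passing

## 1 Introduction

Chromosome substitution and transfer make it possible to assemble a genome from several donors. Zuk [16] formulated the choice of donors as a discrete optimization problem and proved it NP-hard for the stabilizing loss, which penalizes the squared distance of each trait from its optimum. The same work considers two convex relaxations. The simplex relaxation allows fractional mixtures of copies. The second is an SDP of Shor type [11], which certified optimality gaps of at most about 10% in simulations with 16 chromosomes and five traits.

The SDP is at least as strong as the simplex relaxation, but its number of variables is quadratic rather than linear in $MC$. We ask what it achieves on random scores when there are many blocks and many traits:

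1. What is the limiting value of the SDP bound, and when is it positive?
2. When does it improve on the simplex relaxation, and does it ever reach the true optimum?

Limits of relaxations with a vector variable can be computed by the convex Gaussian min-max theorem [5, 12, 13], as was done for binary least squares in [14]. That theorem does not apply directly to the SDP, where one Gaussian matrix acts on many coupled vectors. Montanari and Sen [10] showed that the Max-Cut SDP of a Wigner matrix attains the spectral bound, and located the threshold at which a planted signal raises its value. Javanmard, Montanari and Ricci-Tersenghi [7] predicted the behavior beyond that threshold by non-rigorous calculations with vector spins. Sharp thresholds were recently obtained for random ellipsoid fitting, a different semidefinite problem [8, 9]. To our knowledge, no exact limit was known for Shor relaxations of Gaussian least squares under general blockwise constraints.

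We obtain three results, all for the isotropic model of Section 2.1. First, we find the limit of every such relaxation (Theorem 4). Second, for two copies we make the limit explicit and locate its phase transitions (Theorem 9 and Corollary 10). Third, for any number of copies we show that the certificate of [16] is never asymptotically tight, and that the ratio $T/M$ at which it becomes positive is of order $C$ (Theorem 11).

The proof uses four earlier ideas:

- state evolution for message passing [1, 2, 15];
- SDP solutions built by averaging independent runs of a randomized algorithm [4];
- rank-one Frank–Wolfe steps [6];
- Celentano's use of a Gaussian comparison inequality conditionally on message-passing iterates [3].

The new step is that every candidate in the variational formula can be approximated, at the level of second moments, by a finite iteration. No stability condition on the candidate is needed. Together with a single rank-one step, this gives matching upper and lower bounds.

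## 2 Relaxations of the Chromosomal Selection Problem

### 2.1 Background and Model

Copy $j$ of block $i$ has a score vector $\boldsymbol X_{ij\bullet}\in\mathbb R^T$. The optimal stabilizing loss is
$$L^\star=\min_{\mathbf c\in[C]^M}\Big|\sum_i\boldsymbol X_{ic_i\bullet}\Big|^2 .$$
Throughout, the score vectors are independent $N(0,I_T/M)$. This is the model of [16] for blocks of equal length, unrelated donors, and uncorrelated traits of equal variance and weight. A random selection has expected loss $T$. We fix $C\ge2$ and let $M\to\infty$ with $T/M\to\delta\in(0,\infty)$.

Let $G$ be the $T\times MC$ matrix with columns $\sqrt{M/T}\,\boldsymbol X_{ij\bullet}$. Its entries are independent $N(0,1/T)$. For a matrix $V$ with first column $q$, put
$$\Gamma(V)=\begin{pmatrix}1&q^\top\\ q&VV^\top\end{pmatrix}.$$
Every positive semidefinite matrix with top-left entry 1 has this form.

▶ **Definition 1.** Let $\mathcal C$ be a nonempty compact convex set of positive semidefinite matrices $\left(\begin{smallmatrix}1&q^\top\\ q&Q\end{smallmatrix}\right)$ of order $C+1$. The *blockwise relaxation* defined by $\mathcal C$ has value
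$$L_{\mathcal C}=\frac TM\min\big\{|GV|^2:\ \Gamma(V_i)\in\mathcal C\ \text{ for all }i\in[M]\big\}.$$
Here $V$ has $MC$ rows and any number of columns, and $V_i$ consists of the $C$ rows of block $i$.

Table 1 lists three examples. They satisfy $L_{\rm sim}\le L_{\rm sdp}\le L_{\rm one}\le L^\star$.

**Table 1** Three blockwise relaxations. Each also requires $\sum_jq_j=1$. In the first, a one-column $V$ is optimal, so its value is that of the simplex relaxation.

| Name | Constraint | Relaxation |
|---|---|---|
| sim | $Q_{jj}\le q_j$ | simplex relaxation [16, §3.4.1] |
| sdp | $Q_{jj}=q_j$ | the SDP of [16, eq. (4)] |
| one | $Q_{jj}=q_j$, and $Q_{jj'}=0$ for $j\ne j'$ | SDP with one-hot constraints |

### 2.2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $x_+=\max(x,0)$. For random vectors or matrices, $\langle X,Y\rangle=\mathbb E\operatorname{tr}X^\top Y$ and $\|X\|^2=\langle X,X\rangle$. A Gaussian matrix has *row covariance* $R$ if its rows are independent $N(0,R)$.

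**Gordon's inequality** [5, 13]. Let $A$ be a standard Gaussian matrix, and let $g,h$ be independent standard Gaussian vectors of matching dimensions. For a compact set $\mathcal W$, a linear map $P$ and a continuous function $\psi$,
$$\Pr\big(\exists w\in\mathcal W:|APw|\le\psi(w)\big)\le2\Pr\big(\exists w\in\mathcal W:|g||Pw|-h^\top Pw\le\psi(w)\big).\tag{1}$$

**State evolution.** A *program* is a finite sequence of random vectors $X_t,Z_t\in\mathbb R^C$ with
$$X_t=f_t(\Xi,Z_1,\dots,Z_{t-1}),\qquad \mathbb E\,Z_sZ_t^\top=\langle X_s,X_t\rangle I_C .$$
The maps $f_t$ are polynomial, and the *seed* $\Xi$ is a standard Gaussian vector. The $Z_t$ are centered, jointly Gaussian and independent of $\Xi$. Put $b_{ts}=\delta^{-1/2}\,\mathbb E\operatorname{div}_{Z_s}f_t$.

To *run* the program on $G$, draw an independent seed for each block, and set
$$x_t=f_t(\xi,z_1,\dots,z_{t-1}),\qquad r_t=Gx_t+\sum_{s<t}b_{ts}r_s,\qquad z_t=\sqrt\delta\,(x_t-G^\top r_t),\tag{2}$$
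where $f_t$ is applied to each block separately.

▶ **Lemma 2** (State evolution and conditioning [1, 2, 15])**.** *Suppose the $X_t$ are linearly independent.*

1. *The average over blocks of any continuous, polynomially bounded function of $(x_t,z_t)_t$ converges in probability to its expectation under $(X_t,Z_t)_t$. Also, $r_s^\top r_t/M\to\langle X_s,X_t\rangle$ in probability.*
2. *Let $P_x$ and $P_r$ project onto the spans of the $x_t$ and of the $r_t$. Conditionally on the run, $P_r^\perp GP_x^\perp$ has the law of $P_r^\perp\tilde GP_x^\perp$, where $\tilde G$ is an independent copy of $G$.*

Part 1 is the master theorem of [15], applied to the $C$ independent $T\times M$ matrices that make up $G$. Part 2 is the usual conditioning lemma for adaptive matrix–vector products.

### 2.3 The Limiting Problem

▶ **Definition 3.** A *state* consists of three objects on one probability space:

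- a finite-dimensional space $\mathcal E$ of square-integrable random vectors in $\mathbb R^C$;
- a linear map $J$ on $\mathcal E$ with centered, jointly Gaussian values, such that $\mathbb E\,(Jx)(Jy)^\top=\langle x,y\rangle I_C$;
- a random matrix $V$ whose columns lie in $\mathcal E$.

We call $Jx$ the *field* of $x$. The dependence between the vectors and their fields is arbitrary. For an orthonormal basis $\varphi_1,\dots,\varphi_k$ of $\mathcal E$, define
$$\mathcal Gx=\sum_{l=1}^k\big\langle\varphi_l-\delta^{-1/2}J\varphi_l,\ x\big\rangle\varphi_l,\qquad \operatorname{cost}(V)=\|\mathcal GV\|^2,\tag{3}$$
where $\mathcal G$ acts on each column. This does not depend on the basis.

The fields $J\varphi_l$ are independent standard Gaussian vectors. Bessel's inequality and Cauchy–Schwarz give, for nonzero $X$ with columns in $\mathcal E$,
$$\|X\|-\frac{\langle JX,X\rangle}{\sqrt\delta\,\|X\|}\ \le\ \|\mathcal GX\|\ \le\ \big(1+\sqrt{C/\delta}\big)\|X\|.\tag{4}$$
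Shrinking $\mathcal E$ to the span of the columns of $V$ does not increase the cost. Adding basis vectors whose fields are independent of the old state leaves the cost unchanged.

## 3 The Limit of a Blockwise Relaxation

▶ **Theorem 4.** *In the model of Section 2.1, for every set $\mathcal C$ as in Definition 1, $L_{\mathcal C}/T$ converges in probability to*
$$\ell_{\mathcal C}(\delta)=\inf\big\{\operatorname{cost}(V):\ \text{states with }\Gamma(V)\in\mathcal C\text{ almost surely}\big\}.$$

We replace the constraint by a penalty (Section 3.1), show that programs approximate all states (Section 3.2), and then prove the two bounds (Section 3.3). Write $\ell=\ell_{\mathcal C}(\delta)$. This is finite, since $V$ may be deterministic.

### 3.1 Penalizing the Constraint

Put $D(V)=\operatorname{dist}(\Gamma(V),\mathcal C)^2$. Since $\mathcal C$ is bounded,
$$|V|^4\le K_0\,(1+D(V))\tag{5}$$
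for a constant $K_0$. Let $\ell_\kappa$ be the infimum of $\operatorname{cost}(V)+\kappa\,\mathbb ED(V)$ over all states. We pad matrices with zero columns when needed.

▶ **Lemma 5.** *For each $\varepsilon>0$ there is a $K$ such that every matrix $V$ with $C$ rows admits a $V'$ with $\Gamma(V')\in\mathcal C$ and $|V-V'|^2\le\varepsilon+KD(V)$. Moreover, $\ell_\kappa\to\ell$ as $\kappa\to\infty$.*

**Proof.** After a rotation of all columns but the first, we may assume that $V$ has $C+1$ columns. The feasible matrices then form the nonempty compact zero set of $D$. Let $d(V)$ be the distance to this set. On $\{d^2\ge\varepsilon\}$ the ratio $d^2/D$ is continuous, and it tends to zero at infinity by (5). It is therefore bounded, which proves the first claim.

Clearly $\ell_\kappa\le\ell$. For $\kappa\ge1$, take a state within $1/\kappa$ of $\ell_\kappa$. It has $\mathbb ED(V)\le(\ell+1)/\kappa$. Choose $V'$ measurably, and enlarge $\mathcal E$ to contain its columns, using independent new fields. By (4),
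$$\sqrt\ell\le\sqrt{\ell_\kappa+1/\kappa}+\big(1+\sqrt{C/\delta}\big)\sqrt{\varepsilon+K(\ell+1)/\kappa}.$$
Let $\kappa\to\infty$ and then $\varepsilon\to0$. ◀

### 3.2 Approximating States by Programs

A *program state* is a state with $\mathcal E=\operatorname{span}(X_t)$ and $JX_t=Z_t$ for some program. Gaussian integration by parts gives $\langle Ju,X_t\rangle=\sqrt\delta\sum_sb_{ts}\langle u,X_s\rangle$ for $u\in\mathcal E$. Hence
$$\mathcal GX_t=X_t-\sum_{s<t}b_{ts}X_s.\tag{6}$$

Before running a program, we delete each $X_t$ that is a linear combination of earlier vectors, and replace $Z_t$ by the same combination of earlier fields. The state is unchanged, and Lemma 2 applies.

The columns of $V$ are combinations of the $X_t$. Let $\hat V$ consist of the same combinations of the $x_t$. By (2), (6) and Lemma 2, in probability,
$$\frac{|G\hat V|^2}M\to\operatorname{cost}(V),\qquad\frac1M\sum_iD(\hat V_i)\to\mathbb ED(V).\tag{7}$$

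▶ **Proposition 6.** *For every state with $\mathbb ED(V)<\infty$ and every $\varepsilon>0$, there is a program state $V'$ with*
$$\operatorname{cost}(V')\le\operatorname{cost}(V)+\varepsilon,\qquad\mathbb ED(V')\le\mathbb ED(V)+\varepsilon.$$

In a state, a vector may depend on its own field. In a program it may depend only on earlier fields. The proof first recovers a conditional mean of $V$ by iteration. It then replaces the remainder by a linear surrogate with the same conditional covariance, which is all that the constraint can detect.

**Proof.**

**Reduction to polynomials.** Shrink $\mathcal E$ to the span of the columns of $V$. Let $\Phi$ be the $C\times k$ matrix of an orthonormal basis, and let $Z=J\Phi$. Then $V=\Phi a$ for a deterministic matrix $a$, and
$$\operatorname{cost}(V)=|(I-B)a|^2,\qquad B=\delta^{-1/2}\,\mathbb E\,Z^\top\Phi.$$
By (5), $\Phi\in L^4$. Without changing the joint law, write $\Phi=f(Z,\xi)$ with $\xi$ an independent standard Gaussian variable.

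Polynomials are dense in Gaussian $L^4$. Approximate $f$ by one, restore orthonormality using the inverse square root of the Gram matrix, and keep $a$. This changes the cost and $\mathbb ED$ arbitrarily little. We may therefore assume that $f$ is polynomial.

**The conditional mean.** For $0\preceq R\preceq I$ let $f_R(y)=\mathbb Ef(y+g,\xi)$, where $g$ has row covariance $I-R$. Starting from $Y_0=0$ and $R_0=0$, define a program by
$$U_t=f_{R_t}(Y_t),\qquad Y_{t+1}=\text{the field of }U_t,\qquad R_{t+1}=\mathbb E\,U_t^\top U_t .$$
We claim that $R_t$ is increasing, $R_t\preceq I$, and corresponding rows of $Y_s$ and $Y_t$ have cross-covariance $R_{\min(s,t)}$.

Suppose this holds up to time $t$. Then $Y_0,\dots,Y_t$ have independent increments. Add one further increment to obtain a standard Gaussian matrix $Z$. We have $U_s=\mathbb E[f(Z,\xi)\mid Y_0,\dots,Y_s]$ for $s\le t$. The martingale property gives $\mathbb E\,U_s^\top U_t=R_{s+1}$ and $R_t\preceq R_{t+1}\preceq I$, which completes the induction.

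It follows that $\|U_n-U_{n-1}\|^2=\operatorname{tr}(R_{n+1}-R_n)\to0$. The mean derivative of $f_{R_n}$ at $Y_n$ equals the mean derivative of $f$ in $Z$. Thus (6) and integration by parts give
$$\mathcal GU_n=U_n-U_{n-1}B.\tag{8}$$

**The remainder.** Fix $n$, and put $Y=Y_n$ and $S=I-R_n$. Let $\Lambda_y$ be the derivative of $f_{R_n}$ at $y$, a linear map on $C\times k$ matrices. For $g$ of row covariance $S$, write
$$f(y+g,\xi)-f_{R_n}(y)=\Lambda_yg+\Theta(y,g,\xi).\tag{9}$$
For every $y$, the term $\Theta$ is centered. It is uncorrelated with $g$, by integration by parts.

Take independent seeds $\xi,g,g',\eta,H_0$, where the last four have row covariances $S$, $S$, $R_{n+1}-R_n$ and $I-R_{n+1}$. For $0<\gamma<1$, continue the program by
$$F_t=\Lambda_Y\big(\gamma(H_t+\eta)+\sqrt{1-\gamma^2}\,g'\big)+\Theta(Y,g,\xi),\qquad H_{t+1}=\text{the field of }F_t .$$

Suppose that $H_0,\dots,H_t$ are independent of the $Y_s$ and each has row covariance $I-R_{n+1}$. Then the argument of $\Lambda_Y$ has row covariance $S$. Given the $Y_s$, the matrix $F_t$ is therefore centered and has the covariance of (9) at $y=Y$. Hence
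$$\mathbb E\,U_s^\top F_t=0\quad(s\le n),\qquad\mathbb E\,F_t^\top F_t=I-R_{n+1}.$$
So the supposition extends to $H_{t+1}$, and it holds for all $t$.

For $\Sigma\succeq0$ let $\mathcal T(\Sigma)=\mathbb E(\Lambda_Yu)^\top(\Lambda_Yu)$, where $u$ is independent of $Y$ with row covariance $\Sigma$. The map $\mathcal T$ is linear and monotone. By (9), $\mathcal T(S)\preceq I-R_{n+1}\preceq S$. The row covariance $\Delta_t$ of $H_{t+1}-H_t$ satisfies $\Delta_0\preceq2S$ and $\Delta_t=\gamma^2\mathcal T(\Delta_{t-1})$. Therefore
$$\|F_t-F_{t-1}\|^2=\operatorname{tr}\Delta_t\le2k\gamma^{2t}.$$

The mean derivative of $F_t$ in $Y$ vanishes, because $F_t$ is centered for every fixed value of $Y$. Its mean derivative in $H_t$ is $\gamma\,\mathbb E\Lambda_Y$. By (6),
$$\mathcal GF_t=F_t-\gamma F_{t-1}B.\tag{10}$$

**Averaging.** Repeat the second iteration $m$ times with independent seeds. By induction, vectors from different repetitions are orthogonal, so their fields are independent. The outputs $F_t^{(1)},\dots,F_t^{(m)}$ are thus conditionally i.i.d. given $Y$. Set
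$$V'=\big[\,U_na,\ m^{-1/2}F_t^{(1)}a,\ \dots,\ m^{-1/2}F_t^{(m)}a\,\big].$$
Choose $n$ large, $\gamma$ close to 1, and then $t$ large. By (8) and (10), for every $m$ the cost of $V'$ is then within $\varepsilon$ of
$$\|U_n(I-B)a\|^2+\|F_t(I-B)a\|^2=|(I-B)a|^2 .$$
The equality holds because the Gram matrices of $U_n$ and $F_t$ sum to $I$.

Finally, couple $V$ with $Y$ by $V=f(Y+g,\xi)a$. As $m\to\infty$, $\Gamma(V')$ converges in $L^2$ to $\mathbb E[\Gamma(V)\mid Y]$. The squared distance to $\mathcal C$ is convex, so Jensen's inequality gives $\limsup_m\mathbb ED(V')\le\mathbb ED(V)$. ◀

### 3.3 Matching Bounds

For $V=[q,W]$, a vector $w$ and $\tau\in(0,1)$, define
$$V\oplus w=\big[(1-\tau)q+\tau w,\ \sqrt{1-\tau}\,W,\ \sqrt{\tau(1-\tau)}\,(q-w)\big].$$
Then $\Gamma(V\oplus w)=(1-\tau)\Gamma(V)+\tau\Gamma(w)$. Any quadratic form summed over the columns splits with the same weights. For matrices with $MC$ rows, put
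$$\mathcal P(V)=\frac{|GV|^2}M+\frac\kappa M\sum_iD(V_i).$$

▶ **Lemma 7.** *There is a constant $c_0=c_0(\mathcal C)>0$ such that for all $G,V,\kappa,\tau$, some $w$ satisfies*
$$\mathcal P(V\oplus w)\le(1-\tau)\mathcal P(V)+\tau L_{\mathcal C}/T+c_0\kappa\tau^2.$$

**Proof.** Let $V^*=[q^*,W^*]$ be optimal in Definition 1. Take $w=q^*+W^*g$ with $g$ standard Gaussian. Then $\mathbb E\,\Gamma(w)=\Gamma(V^*)$, so $\mathbb E|Gw|^2/M=L_{\mathcal C}/T$. Since $\mathcal C$ is bounded, $\mathbb E|\Gamma(w_i)-\Gamma(V_i^*)|^2\le c_0$ for some $c_0$.

Let $\Pi_i$ be the point of $\mathcal C$ nearest to $\Gamma(V_i)$. Comparing with $(1-\tau)\Pi_i+\tau\Gamma(V_i^*)\in\mathcal C$ gives
$$\mathbb ED(V_i\oplus w_i)\le(1-\tau)^2D(V_i)+c_0\tau^2.$$
So the claimed inequality holds on average over $g$. ◀

**Proof of Theorem 4.**

**Upper bound.** Fix $\varepsilon>0$ and take $K$ from Lemma 5. Proposition 6 gives a program state with cost below $\ell+\varepsilon$ and $\mathbb ED<\varepsilon/K$. Run it, and make each block feasible using Lemma 5. By (7), with probability tending to one this moves $\hat V$ by at most $\sqrt{2\varepsilon M}$. The operator norm of $G$ tends to $1+\sqrt{C/\delta}$, so
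$$\sqrt{L_{\mathcal C}/T}\le\sqrt{\ell+\varepsilon}+\big(2+\sqrt{C/\delta}\big)\sqrt{2\varepsilon}$$
with probability tending to one.

**Lower bound.** By Lemma 5 it suffices to prove that $\Pr(L_{\mathcal C}/T\le\ell_\kappa-\varepsilon)\to0$ for all $\kappa,\varepsilon>0$. Suppose this probability is bounded away from zero along a subsequence. We will construct a state of penalized cost below $\ell_\kappa$.

Put $\tau=\min\{1/2,\varepsilon/(4c_0\kappa)\}$ and $c=\ell_\kappa-\tau\varepsilon/2$. By Proposition 6, choose a program state $V$ of penalized cost below $\ell_\kappa+\tau\varepsilon/4$, and run it. By (7) and Lemma 7, with probability bounded away from zero there is a $w$ with $\mathcal P(\hat V\oplus w)\le c$.

By (2), every $Gx_t$ lies in the span of the $r_s$. Therefore
$$|Gw|^2=|P_rGw|^2+|P_r^\perp GP_x^\perp w|^2 .$$
The run determines $P_rG$ and $G\hat V$. It thus determines the function
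$$A(w)=\frac{(1-\tau)|G\hat V|^2+\tau|P_rGw|^2}M+\frac\kappa M\sum_iD(\hat V_i\oplus w_i).$$
By (5), the set $\mathcal W=\{w:A(w)\le c\}$ is compact, and $M^{-1}\sum_i|w_i|^4$ is bounded on it uniformly in $M$.

Condition on the run, and apply Lemma 2(2) and (1). With probability bounded away from zero, some $w\in\mathcal W$ satisfies
$$A(w)+\frac\tau{TM}\big(|g|\,|P_x^\perp w|-h^\top P_x^\perp w\big)_+^2\le c.\tag{11}$$
Here $g\in\mathbb R^{T-O(1)}$ and $h\in\mathbb R^{MC}$ are standard Gaussian and independent of the run. In probability, $|g|^2/T\to1$ and $|P_xh|^2/M\to0$.

Choose a sequence of outcomes along which (11), these two limits, and the limits of Lemma 2(1) all hold, the latter jointly with $h$. Fourth moments are bounded. So, along a further subsequence, the empirical law of the blocks of $((x_t,z_t)_t,h,w)$ converges together with its second moments. Write the limit as $((X_t,Z_t)_t,H,Y)$. The vector $H$ is standard Gaussian and independent of the program.

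Let $\varphi_1,\dots,\varphi_k$ be an orthonormal basis of $\mathcal E$, and let $Y^\perp$ be the component of $Y$ orthogonal to $\mathcal E$. We have $G^\top r_t=x_t-z_t/\sqrt\delta$. The Gram matrices of the $r_t/\sqrt M$ and of the $x_t/\sqrt M$ have the same nonsingular limit. Hence
$$\frac{|P_rGw|^2}M\to\sum_l\langle\varphi_l-\delta^{-1/2}J\varphi_l,Y\rangle^2,\qquad\frac{|P_x^\perp w|^2}M\to\|Y^\perp\|^2 .$$
The penalty is lower semicontinuous under weak convergence. So (11) yields
$$(1-\tau)\operatorname{cost}(V)+\tau\sum_l\langle\varphi_l-\delta^{-1/2}J\varphi_l,Y\rangle^2+\tau\Big(\|Y^\perp\|-\frac{\langle H,Y\rangle}{\sqrt\delta}\Big)_+^2+\kappa\,\mathbb ED(V\oplus Y)\le c.\tag{12}$$

If $Y^\perp\ne0$, add the basis vector $Y^\perp/\|Y^\perp\|$ to $\mathcal E$. Give it the field $\rho H+\sqrt{1-\rho^2}H'$, where $H'$ is an independent standard Gaussian vector. Choose $\rho\in[0,1]$ so that $\|Y^\perp\|-\rho\langle H,Y\rangle/\sqrt\delta$ equals the positive part in (12). The cost of $V$ is unchanged. If $Y^\perp=0$, keep $\mathcal E$.

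In either case, $V\oplus Y$ is a state whose penalized cost is at most the left side of (12). This contradicts $c<\ell_\kappa$. ◀

## 4 Explicit Limits and Phase Transitions

### 4.1 A Two-Term Bound

Let $z$ be standard Gaussian in $\mathbb R^C$. Let $q$ be a random probability vector, arbitrarily coupled with $z$, and put $\omega_j=\sqrt{q_j(1-q_j)}$. Define
$$E_1(q)=\Big(\|q\|-\frac{\langle z,q\rangle}{\sqrt\delta}\Big)_+^2,\qquad E_2(q)=\Big(\|\omega\|-\frac{\mathbb E\sum_j\omega_j}{\sqrt\delta}\Big)_+^2 .$$

▶ **Proposition 8.** *For every $C$, $\ \ell_{\rm sim}=\inf_qE_1(q)$ and $\ell_{\rm sdp}\le\inf_q\,[E_1(q)+E_2(q)]$.*

The first identity is the value given by the convex Gaussian min-max theorem [13].

**Proof.** Applying (4) to the first column of a feasible state gives $\ell_{\rm sim}\ge\inf E_1$. Conversely, take $V=q$ and give $q/\|q\|$ the field $z$. The cost is $E_1(q)$ without the positive part. If the bracket is negative, mix the field with an independent Gaussian vector until it vanishes, as after (12).

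For the second claim we may assume $\omega\ne0$. Take an independent standard Gaussian $C\times k$ matrix with rows $g_j$. Let $W$ have rows $\omega_jg_j/|g_j|$. Then $V=[q,W]$ is feasible. Its columns are orthogonal, and each column of $W$ has norm $\|\omega\|/\sqrt k$.

Give the normalized columns of $W$ the corresponding Gaussian columns as fields. By sign symmetry $\mathcal G$ is diagonal in this basis, and
$$\operatorname{cost}(W)=\Big(\|\omega\|-\frac{\mathbb E|g_1|}{\sqrt k}\cdot\frac{\mathbb E\sum_j\omega_j}{\sqrt\delta}\Big)^2 .$$
Mix the fields as before if necessary, and let $k\to\infty$. ◀

### 4.2 Two Copies

For $C=2$ the two-term bound is exact. Let $\zeta\sim N(0,1)$. For $x=x(\zeta)\in[-1,1]$ and $\nu\in\{1,2\}$, define
$$\mathcal F_\nu(x)=\frac12\Big(\sqrt{1+\mathbb Ex^2}-\frac{\mathbb E\,\zeta x}{\sqrt\delta}\Big)_+^2+\frac12\Big(\sqrt{1-\mathbb Ex^2}-\sqrt{\frac\nu\delta}\;\mathbb E\sqrt{1-x^2}\Big)_+^2.\tag{13}$$

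▶ **Theorem 9.** *For $C=2$ and every $\delta>0$, $\ \ell_{\rm sdp}=\min_x\mathcal F_2(x)$ and $\ell_{\rm one}=\min_x\mathcal F_1(x)$. The value $\ell_{\rm sim}$ is the minimum of the first term of (13).*

**Proof.** Write $q=(\frac{1+x}2,\frac{1-x}2)$ and $\zeta=(z_1-z_2)/\sqrt2$. Then $E_1$ and $E_2$ become the two terms of $\mathcal F_2$. Replacing $x$ by $\mathbb E[x\mid\zeta]$ does not increase the first term. So Proposition 8 gives the formula for $\ell_{\rm sim}$ and the upper bound on $\ell_{\rm sdp}$.

The one-hot constraint says that the two rows of $W$ sum to zero. Using the rows $\pm\omega_1(g_1-g_2)/|g_1-g_2|$ in the proof of Proposition 8 gives $\ell_{\rm one}\le\inf\mathcal F_1$.

**Lower bound.** Take a feasible state $V=[q,W]$. Put $z=Jq/\|q\|$ and $H=JW/\|W\|$. (If $W=0$, let $H$ be an independent standard Gaussian column.) Define $x$ and $\zeta$ as above, noting that $x$ need not be a function of $\zeta$. In terms of the rows of $H$, set
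$$\varrho^2=\tfrac12\big(|H_1|^2+|H_2|^2\big)\ \text{ if }\nu=2,\qquad\varrho^2=\tfrac12|H_1-H_2|^2\ \text{ if }\nu=1 .$$
Both rows of $W$ have length $\frac12\sqrt{1-x^2}$, so $\langle H,W\rangle\le\sqrt{\nu/2}\,\mathbb E\varrho\sqrt{1-x^2}$. Apply (4) to $q$ and to $W$. The cost is then at least (13), with $\mathbb E\sqrt{1-x^2}$ replaced by $\mathbb E\varrho\sqrt{1-x^2}$.

The pairs $(z_j,H_j)$ are i.i.d. centered Gaussian with $\mathbb E|H_j|^2=1$. Hence, for some $\beta\ge0$,
$$\mathbb E[\varrho^2\mid\zeta]=1+\beta(\zeta^2-1).\tag{14}$$

Let $y$ be the $L^2$ projection of $x^2$ onto the cone of nondecreasing functions of $|\zeta|$. It takes values in $[0,1]$, since clipping cannot increase the distance. Let $u$ be bounded and nondecreasing, and let $v\ge0$ be Lipschitz. Then $y+s\,u(|\zeta|)v(y)$ stays in the cone for small $s>0$, so
$$\mathbb E\,(x^2-y)\,u(|\zeta|)\,v(y)\le0 .$$
Taking $u=\pm1$, and then truncations of the identity, gives
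$$\mathbb E[x^2\mid y]=y,\qquad\mathbb E\big[|\zeta|x^2\mid y\big]\le y\,\mathbb E\big[|\zeta|\mid y\big].$$
Conditional Cauchy–Schwarz now yields $\mathbb E\,\zeta x\le\mathbb E|\zeta|\sqrt y$ and
$$\mathbb E\varrho\sqrt{1-x^2}\le\mathbb E\sqrt{\mathbb E[\varrho^2\mid y]\,(1-y)}\le\mathbb E\,\frac{1+\varrho^2}2\sqrt{1-y}\le\mathbb E\sqrt{1-y}.$$
The last step uses (14) and the fact that $\zeta^2$ and $\sqrt{1-y}$ are oppositely monotone in $|\zeta|$.

So the cost is at least $\mathcal F_\nu(\operatorname{sign}(\zeta)\sqrt y)$. This also shows that odd nondecreasing functions suffice. The minima are attained, by Helly's selection theorem and dominated convergence. ◀

To locate the transitions, we parametrize $\delta$ by $\theta>0$:
$$\delta=\theta^2+\mathbb E\min(\zeta^2,\theta^2),\qquad p=\Pr(|\zeta|<\theta),\qquad I_r=\int_{-1}^1(1-u^2)^{r/2}e^{-\theta^2u^2/2}\,du .$$
Let $\delta_1$ and $\delta_2$ correspond to the unique positive solutions $\theta_1$ and $\theta_2$ of
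$$\delta=p\qquad\text{and}\qquad\delta/\theta=\sqrt{2/\pi}\;I_1^2/I_2,\tag{15}$$
respectively. Numerically, $\theta_1\approx0.436$, $\delta_1\approx0.337$, $\theta_2\approx0.84$ and $\delta_2\approx1.125$.

▶ **Corollary 10.** *Let $C=2$.*

1. *$\ell_{\rm sim}=(\delta-p)_+^2/(2\delta\theta^2)$, which is positive exactly when $\delta>\delta_1$.*
2. *$\ell_{\rm sdp}=\ell_{\rm sim}$ for $\delta\le\delta_2$, and $\ell_{\rm sdp}>\ell_{\rm sim}$ for $\delta>\delta_2$.*
3. *$\ell_{\rm one}>\ell_{\rm sim}$ for every $\delta\ge\delta_1$.*

The proof, including uniqueness of the solutions in (15), is given in Appendix A.

### 4.3 Any Number of Copies

▶ **Theorem 11.** *Let $C\ge2$, in the model of Section 2.1.*

1. *There is a threshold $\delta_0(C)$ such that $\ell_{\rm sdp}=0$ for $\delta<\delta_0(C)$ and $\ell_{\rm sdp}>0$ for $\delta>\delta_0(C)$. It satisfies $\delta_1\le\delta_0(C)\le C/2$, and $\delta_0(C)\ge0.38\,C$ for all sufficiently large $C$.*
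2. *For every $\delta>0$ there is a $c>0$ such that $L^\star-L_{\rm sdp}\ge cT$ with probability tending to one.*

**Proof.** (1) Adding a trait cannot decrease $L_{\rm sdp}$, so the threshold exists. Adding a copy cannot increase $L_{\rm sdp}$, so $\delta_0(C)\ge\delta_1$. Every $q$ satisfies $\|q\|\ge C^{-1/2}$ and $\langle z,q\rangle\le\|z_+\|\|q\|=\sqrt{C/2}\,\|q\|$. Hence $\ell_{\rm sim}>0$ for $\delta>C/2$.

Now let $q$ be uniform on the $k=\lceil0.38\,C\rceil$ largest coordinates of $z$. Then $E_2(q)=0$ for $\delta\le k$, and $E_1(q)=0$ for $\delta\le k\langle z,q\rangle^2$. As $C\to\infty$, $\langle z,q\rangle$ tends to the mean of the upper 38% of a standard normal distribution, which is about $1.002$. Proposition 8 gives $\delta_0(C)\ge k$ for large $C$.

(2) Let $\mu=\mathbb E\max_jz_j$, and note that $\mu<\|z_+\|=\sqrt{C/2}$.

Suppose first that $\delta\le\mu^2$. Taking $q$ to be the indicator of the largest coordinate gives $\ell_{\rm sdp}=0$. The loss of each selection is $\chi^2_T$, and $\Pr(\chi_T^2\le sT)\le(se^{1-s})^{T/2}$ for $s<1$. A union bound gives $L^\star/T\ge C^{-2/\delta}/e$ with probability tending to one.

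Suppose now that $\lambda=1-\mu/\sqrt\delta>0$. Applying (1) to the set of selections gives $L^\star/T\ge\lambda^2-o(1)$ in probability. It remains to show that $\ell_{\rm sdp}<\lambda^2$.

Consider the event of probability $4\varepsilon/C$ on which the two largest coordinates of $z$ are closest. On this event, let $v$ give weight $1/2$ to each of them. Otherwise let $v$ be the indicator of the largest coordinate. Put $q=(1-\varepsilon)v+(\varepsilon/C)\mathbf 1$. As $\varepsilon\to0$,
$$\|q\|^2=1-\|\omega\|^2=1-2\varepsilon+O(\varepsilon^2),\qquad\langle z,q\rangle=(1-\varepsilon)\mu+o(\varepsilon).$$
Every $q_j$ lies in $[\varepsilon/C,1-\varepsilon/C]$, so $\sum_j\omega_j\ge(1-o(1))\sqrt{\varepsilon C}$. Proposition 8 gives
$$\ell_{\rm sdp}\le(1-2\varepsilon)\lambda^2+2\varepsilon\big(1-\sqrt{C/(2\delta)}\big)_+^2+o(\varepsilon).$$
Since $\mu<\sqrt{C/2}$, this is below $\lambda^2$ for small $\varepsilon$. ◀

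## 5 Discussion

Under the isotropic model, the strength of the SDP certificate is governed by the number of traits per block. Below $\delta_0(C)$, the certified relative gap $(L^\star-L_{\rm sdp})/L_{\rm sdp}$ diverges in probability, even though it is evaluated at an optimal selection. With two donors, the simplex relaxation gives the same bound to leading order until there are more traits than blocks. The $M$ one-hot constraints are worth adding in that case, since they give a strict improvement wherever the limiting simplex bound is positive.

The simulations in [16] have $T/M=5/16<\delta_1$. Our results are asymptotic and assume equal block lengths, so they make no claim about those instances. They do show that small certified gaps cannot persist in the isotropic model when $M$ and $T$ grow at that ratio.

For $C\ge3$, Theorem 4 remains an infimum over states of unbounded dimension, and we do not claim that the two-term bound of Proposition 8 is exact. Evaluating this infimum remains open, as does extending the formula to unequal blocks, related donors and correlated traits.

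## A Proof of the Two Phase Transitions

**Proof of Corollary 10.** The map $\theta\mapsto\delta$ is an increasing bijection of $(0,\infty)$. It has derivative $2\theta(2-p)$, and $\theta^2<\delta<2\theta^2$.

**Part 1.** Let $x_\theta$ be $\zeta/\theta$ clipped to $[-1,1]$. Then $1+\mathbb Ex_\theta^2=\delta/\theta^2$ and $\mathbb E\,\zeta x_\theta=p/\theta$.

The functional $\sqrt{1+\mathbb Ex^2}-\mathbb E\,\zeta x/\sqrt\delta$ is strictly convex. Its gradient at $x_\theta$ is $(\theta x_\theta-\zeta)/\sqrt\delta$, which satisfies the optimality conditions for the constraint $|x|\le1$. So $x_\theta$ is its unique minimizer, with value $(\delta-p)/(\theta\sqrt\delta)$. This gives the formula for $\ell_{\rm sim}$. Also,
$$(\delta-p)/\theta=\theta(2-p)-\sqrt{2/\pi}\,e^{-\theta^2/2}.$$
The right side has derivative $2-p>0$. It is negative at $0$ and positive at $1/2$. Hence $\theta_1$ is unique and $\theta_1<1/2$.

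**Part 2.** We have $\mathbb E(1-x_\theta^2)^{r/2}=\theta I_r/\sqrt{2\pi}$. So the second term of $\mathcal F_2(x_\theta)$ vanishes exactly when
$$\delta/\theta\le\sqrt{2/\pi}\,I_1^2/I_2.\tag{16}$$
The left side increases from $0$ to $\infty$, since its derivative is $2(2-p)-\delta/\theta^2>0$.

Let $m_r$ be the mean of $u^2$ under the density proportional to the integrand of $I_r$. The right side of (16) has logarithmic derivative $-\theta(2m_1-m_2)$. The second density is the first multiplied by a decreasing function of $u^2$, so $m_2\le m_1$. Thus the right side decreases, and $\theta_2$ is unique.

At $\theta=1/2$ the left side of (16) is below 1. The right side is at least $\sqrt{2/\pi}\,I_1\ge\sqrt{\pi/2}\,e^{-1/8}>1$. Hence $\theta_2>1/2>\theta_1$.

For $\delta\le\delta_2$, the function $x_\theta$ minimizes the first term of $\mathcal F_2$ and makes the second zero. For $\delta>\delta_2$, it is the only minimizer of the first term, and it makes the second positive. Since the minimum of $\mathcal F_2$ is attained, $\ell_{\rm sdp}>\ell_{\rm sim}$ in this range.

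**Part 3.** For $\delta\ge\delta_1$, the function $x_\theta$ is again the only minimizer of the first term. The function $\sqrt{1-x_\theta^2}$ is nonconstant on its support, which has probability $p\le\delta$. Strict Cauchy–Schwarz gives
$$\big(\mathbb E\sqrt{1-x_\theta^2}\big)^2<\delta\,\mathbb E(1-x_\theta^2).$$
So the second term of $\mathcal F_1(x_\theta)$ is positive, and $\ell_{\rm one}>\ell_{\rm sim}$. ◀
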